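\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}

\title{The Computational Complexity of Equilibria\\ When the Solver Divides the Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that two players may not use the same pure strategy, and that an algorithm is free to decide who gets which strategy before it computes an equilibrium. Kapron and Samieefar observed that approximate equilibria are then easy to find, by an algorithm that leaves one player with a single strategy. We show that hardness returns once the division has to be even slightly fair. We construct $n\times n$ games in which an equilibrium with inverse-polynomial error solves a given PPAD-complete instance, for \emph{every} division that leaves both players at least $n^{0.98}$ strategies. For constant error, in contrast, an even division and an equilibrium for it can be found in polynomial time. We also prove that every game with payoffs in $[0,1]$ has an $\epsilon$-approximate constrained disjoint equilibrium with supports of size $O(\epsilon^{-2}\log^2 n)$. Finally, assuming the PCP-for-PPAD conjecture, exact Nash equilibrium stays PPAD-complete when the algorithm may delete a sufficiently small constant fraction of each player's strategies, chosen as it likes.
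\end{abstract}

\section{Introduction}

An equilibrium concept is of limited use, to the players or to a designer, unless its equilibria can be computed. Nash equilibria always exist \cite{Nash}, but finding one is PPAD-complete \cite{DGP}, even with two players and inverse-polynomial error \cite{CDT}. For constant error there is a quasi-polynomial algorithm \cite{LMM}, which is essentially optimal under the exponential time hypothesis for PPAD \cite{Rubinstein}.

Constraints enter this picture in two ways. One may ask for a Nash equilibrium with an extra property, which usually gives an NP-hard problem \cite{GZ,CS}. Or, following Debreu \cite{Debreu} and Rosen \cite{Rosen}, one may impose the constraint on the deviations as well. A constraint of the second kind removes deviations, so it can make equilibria easier to find. This paper asks how much has to be removed.

\subsection{Strategies as Exclusive Resources}

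Kapron and Samieefar \cite{KS} studied games in which both players draw on the same $n$ strategies and must use disjoint supports. In a \emph{constrained disjoint equilibrium}, neither player gains by moving to a strategy outside the opponent's support. When a small error is allowed, a player can block a strategy by playing it with tiny probability. An algorithm therefore chooses, in effect, a division of the strategies between the players, and then an equilibrium of the resulting subgame.

This freedom gives the polynomial-time algorithm of \cite{KS}: one player takes $n-1$ strategies, and the other has no choice left. Kapron and Samieefar regard this outcome as a defect of the notion. They respond by forbidding small probabilities, and show that deciding existence then becomes NP-hard for certain parameters. Two questions remain. How much blocking does an efficient algorithm need? And how much is needed for an equilibrium to exist at all?

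The first question is really about the robustness of PPAD-hardness. Standard reductions assign a fixed job to each strategy, so they break when the solver can discard the strategies for a few jobs. Duplication does not help, because a solver who discards half of the strategies can discard every copy of half of the jobs.

\subsection{Main Results}

Informally, we prove the following for $n\times n$ games with payoffs in $[0,1]$.
\begin{itemize}
\item \textbf{Every division can be hard.} With inverse-polynomial error, finding a division and an equilibrium is PPAD-complete if each player must keep at least $n^{0.98}$ strategies (Theorems \ref{thm:main} and \ref{thm:fair}). This covers even divisions, and also divisions in which one player gets 1\% of the strategies. The problem is in FP if a player may be left with a bounded number.
\item \textbf{There is an approximation scheme.} For constants $\epsilon,\beta>0$ and large $n$, a constrained disjoint equilibrium with error $\epsilon$ and supports of size at most $\beta n$ can be found in polynomial time (Theorem \ref{thm:ptas}). So the even-division problem has a PTAS, and it has no FPTAS unless PPAD $=$ FP.
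\item \textbf{Existence needs little blocking.} Supports of size $O(\epsilon^{-2}\log^2 n)$ always suffice. Hence the restricted disjoint and constrained far equilibria of \cite{KS} exist in every game, in an explicit range of their parameters (Theorem \ref{thm:exist}).
\item \textbf{Deleting on both sides.} If the solver may delete half of each player's strategies, with no obligation to hand them to the opponent, then it can always find a pure equilibrium. Assuming the PCP-for-PPAD conjecture, deleting a small enough constant fraction leaves the exact problem PPAD-complete (Theorem \ref{thm:delete}).
\end{itemize}

\subsection{Related Work}

The hardness results of \cite{KS} for constrained equilibria duplicate strategies so that each player has a private copy. In the approximate problem with no lower bound on probabilities, the solver can give every copy to the wrong player. We are not aware of an earlier hardness result that holds simultaneously for all even divisions, or for all large sets of one player's strategies.

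The closest relaxation is the \emph{smooth Nash equilibrium} of Daskalakis, Golowich, Haghtalab and Shetty \cite{DGHS}, in which players compete only with well-spread deviations. It too has a polynomial-time algorithm for constant parameters and is PPAD-hard for inverse-polynomial error. There, however, the set of allowed deviations is fixed in advance, and the supports may overlap. Our approximation scheme borrows their observation that constantly many samples estimate the payoffs of most strategies. It combines this with the enumeration used for games of logarithmic rank \cite{ALSV}. Ahunbay et al.\ \cite{Ahunbay} study a related ordinal relaxation for pure profiles of many-player games.

Our existence theorem uses the sampling method of Alth\"ofer \cite{Althofer} and Lipton, Markakis and Mehta \cite{LMM}, together with the two-coloring argument of Erd\H{o}s and Selfridge \cite{ES}. Our main reduction starts from Pure-Circuit \cite{Pure}. Its top layer is the familiar generalized matching pennies game \cite{DGP,CDT}, and it uses the quadratic and quantile scoring rules \cite{Brier,KB}. The new feature is that the reduction does not assign jobs to the columns. The equilibrium assigns them, after the solver has made its choice.

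\section{Preliminaries}

\subsection{Game Theory Definitions}

A \emph{bimatrix game} $\G=(A,B)$ pays $x^{T}Ay$ to the row player and $x^{T}By$ to the column player when they use mixed strategies $x$ and $y$. Payoffs are rational and lie in $[0,1]$ unless we say otherwise. We often specify the payoff of a pure strategy as an affine function of the opponent's mixed strategy, which determines the matrix entries. For nonempty sets $S$ of rows and $T$ of columns, $\G[S,T]$ is the subgame in which only these strategies are available.

\begin{definition}
A profile is an \emph{$\epsilon$-Nash equilibrium} if no deviation gains more than $\epsilon$. It is \emph{$\epsilon$-well-supported} if every strategy played with positive probability earns within $\epsilon$ of a best response.
\end{definition}

A mixed strategy is \emph{$\ell$-uniform} if it is the average of $\ell$ pure strategies, with repetitions allowed. We use three standard facts, in which $0<\epsilon<1$. The last two are proved in Appendix \ref{app}.

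\begin{lemma}[\cite{LMM}]\label{lem:lmm}
If each player has at most $n$ strategies, $n\ge2$, and $\ell\ge 12\epsilon^{-2}\ln n$, then there is an $\epsilon$-Nash equilibrium in $\ell$-uniform strategies.
\end{lemma}

\begin{lemma}[\cite{CDT}]\label{lem:ws}
From an $(\epsilon^2/8)$-Nash equilibrium one can compute an $\epsilon$-well-supported equilibrium in polynomial time.
\end{lemma}

\begin{lemma}\label{lem:few}
In a game with $t$ columns, an $\epsilon$-Nash equilibrium $(x,y)$ with $|\Supp(x)|\le t+2$ can be found in time $(12/\epsilon)^t$ times a polynomial in the input size.
\end{lemma}

\subsubsection{Constrained Equilibrium Definitions}

The following notions are from \cite{KS}. Both players have strategy set $[n]$, with $n\ge 2$.

\begin{definition}
A profile $(x,y)$ is an \emph{$\epsilon$-constrained disjoint equilibrium} if its supports are disjoint and it is an $\epsilon$-Nash equilibrium of
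\[
\G\big[\,[n]\setminus\Supp(y),\ [n]\setminus\Supp(x)\,\big].
\]
It is a \emph{$(\theta,\epsilon)$-restricted disjoint equilibrium} if, in addition, all its positive probabilities exceed $\theta$.
\end{definition}

\begin{definition}
A profile $(x,y)$ is an \emph{$\epsilon$-constrained $\delta$-far equilibrium} if $\|x-y\|_1\ge2\delta$ and no unilateral deviation that preserves this inequality gains more than $\epsilon$.
\end{definition}

\subsection{Computational Complexity Definitions}

As in \cite{KS}, \emph{POLY-approx} means that $1/\epsilon$ is given in unary. Finding an exact Nash equilibrium of a bimatrix game is in PPAD (see \cite{CDT}).

\begin{definition}
An instance of \emph{Pure-Circuit} has nodes $[m]$ and gates, each on three distinct nodes. Every node is the output of exactly one gate. The task is to find $\xi\in\{0,1,\bot\}^m$ satisfying all gates:
\begin{itemize}
\item NOR has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
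\item PURIFY has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
\end{definition}

Pure-Circuit is PPAD-complete \cite[Theorem 2.1]{Pure}.

The \emph{PCP-for-PPAD conjecture} \cite{BPR} has the following form, due to \cite{Fisher}. For some constant $\delta_0\in(0,1)$ it is PPAD-hard to satisfy a $1-\delta_0$ fraction of the gates, even when every node is the input of exactly one gate. (It is stated there with NAND, which becomes NOR on exchanging $0$ and $1$.) A proof of the conjecture has been announced \cite{OpenAI}. We treat it as a hypothesis and use it only in Theorem \ref{thm:delete}(b).

\section{Equilibria with Divided Strategies}

\subsection{Problem Definitions}

\begin{definition}
Let $k$ be an integer with $1\le k\le n/2$. An $\epsilon$-constrained disjoint equilibrium is \emph{$k$-fair} if it leaves at least $k$ strategies open to each player, that is, if both supports have size at most $n-k$.
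\end{definition}

\begin{remark}\label{rem:division}
The supports of a $k$-fair equilibrium extend to a partition $[n]=S\sqcup T$ with $|S|,|T|\ge k$, and the profile is an $\epsilon$-Nash equilibrium of $\G[S,T]$. Lemma \ref{lem:block} gives the converse, up to a factor of two in the error. So finding a $k$-fair equilibrium amounts to choosing such a division and solving its subgame. The algorithm of \cite{KS} handles $k=1$.
\end{remark}

\subsection{Applications}

The model fits the strategic resource allocation problems discussed in \cite{KS}. A regulator divides $n$ exclusive licenses between two firms, which then compete using the licenses they hold. The regulator might hope to choose a division whose outcome it can predict. Our results say that, for even divisions, it can do so to any fixed accuracy. It cannot do so to inverse-polynomial accuracy unless PPAD $=$ FP.

The results also limit pruning. Theorem \ref{thm:main} includes the case $S=[n]$. Thus an algorithm gains nothing in the worst case from permission to discard 99\% of one player's strategies, however it selects them.

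\subsection{Main Theorems}

\begin{theorem}\label{thm:main}
Given an instance of Pure-Circuit, one can construct in polynomial time an $n\times n$ game $\G$ and an inverse-polynomial $\epsilon>0$ with the following property. From any sets $S,T$ with
\[
S\cup T=[n],\qquad |S|,|T|\ge n^{0.98},
\]
and any $\epsilon$-Nash equilibrium of $\G[S,T]$, a solution of the instance can be computed in polynomial time.
\end{theorem}

\begin{theorem}\label{thm:fair}
Let $k(n)$ be computable in time polynomial in $n$, with $1\le k(n)\le n/2$. Under POLY-approx, finding a $k(n)$-fair constrained disjoint equilibrium is in PPAD. It is in FP if $k$ is bounded. It is PPAD-complete if $k(n)\ge n^{0.98}$ for all large $n$, and in particular if $k(n)=\lfloor n/2\rfloor$.
\end{theorem}

\begin{theorem}\label{thm:ptas}
Fix $\epsilon,\beta\in(0,1)$. A deterministic polynomial-time algorithm finds, in every $n\times n$ game with $n$ sufficiently large, an $\epsilon$-constrained disjoint equilibrium whose supports have size at most $\beta n$. Consequently, for fixed $\epsilon$, a $k$-fair equilibrium can be found in polynomial time for all $n$ and all $k\le n/2$.
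\end{theorem}

\begin{theorem}\label{thm:exist}
There is a constant $c_0>0$ such that, for $n\ge2$ and $0<\epsilon<1$, every $n\times n$ game has:
\begin{enumerate}[(a)]
\item an $\epsilon$-constrained disjoint equilibrium with supports of size $O(\epsilon^{-2}\log^2n)$, computable with $n^{O(\epsilon^{-2}\log n)}$ arithmetic operations;
\item a $(\theta,\epsilon)$-restricted disjoint equilibrium, if $\theta\le c_0\epsilon^3/\log^2n$;
\item an $\epsilon$-constrained $\delta$-far equilibrium, if $0\le1-\delta\le c_0\epsilon^3/\log^2n$.
\end{enumerate}
\end{theorem}

The last theorem drops the requirement $S\cup T=[n]$. Its first part shows that Theorem \ref{thm:main} depends on that requirement.

\begin{theorem}\label{thm:delete}
Consider the problem of finding, in an $n\times n$ game $\G$, sets $S,T$ of size at least $(1-\alpha)n$ and an exact Nash equilibrium of $\G[S,T]$.
\begin{enumerate}[(a)]
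\item For $\alpha=1/2$, a pure solution exists and can be found in polynomial time.
\item Assuming the PCP-for-PPAD conjecture, the problem is PPAD-complete for some constant $\alpha>0$.
\end{enumerate}
\end{theorem}

\subsection{Technical Overview}

We first treat the case in which the row player keeps all her strategies and the solver chooses the columns. The columns are grouped into ordered \emph{cells}. Any large set of columns has two or more members in many cells, but we know neither the cells nor the members.

The unknown members are handled by storing bits in relative order. A penalty forces the column player to use, within a cell, mixtures with weights $2/3$ and $1/3$. The bit records whether the heavier column comes after the lighter one. Any two columns can store such a bit, and the row player can write and read it without being told which two they are.

The unknown cells are handled by addressing them by rank. Matching pennies makes the column player nearly uniform over the usable cells, so the cumulative probability up to a cell reveals its rank. One scoring rule makes the row player derive a circuit node from the rank. A second makes her find cells whose ranks belong to the inputs of that node. The circuit thus lays itself out on whichever cells survive.

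This construction needs a player who holds every row. To obtain one, we add a square grid of strategies. In any division, either the first player holds a point of every line of the grid, or the second holds an entire line. We label the grid so that either event supplies a full set of rows. The payoffs then force the equilibrium to give the row role to a player who has such a set.

For the positive results, only strategies that would be profitable deviations need to be blocked. We choose the division so that there are few of them.

\section{Proofs of Main Theorems}

\subsection{Hardness of Every Large Set of Columns}

Fix a Pure-Circuit instance with $m\ge3$ nodes, and put
\[
L=(17m)^2,\qquad q=L^2,\qquad r=q^5 .
\]

\begin{proposition}\label{prop:columns}
One can construct in polynomial time a game $\HH$ with $r$ rows and $q$ columns, and an inverse-polynomial $\kappa<1/10$, with the following property. From any set $T$ of at least $q^{3/4}$ columns and any $\kappa$-Nash equilibrium of $\HH[[r],T]$, a solution of the instance can be computed in polynomial time.
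\end{proposition}

\subsubsection{The Core Game}

Give each node $g$ two inputs $g',g''$, a threshold $\tau_g$ and a sign $s_g$, according to the gate whose output it is:
\begin{center}
\begin{tabular}{lccc}
\toprule
role of $g$ & $(g',g'')$ & $\tau_g$ & $s_g$\\
\midrule
output of NOR with inputs $u,v$ & $(u,v)$ & $1/2$ & $-1$\\
first output of PURIFY with input $u$ & $(u,u)$ & $1/2$ & $+1$\\
second output of PURIFY with input $u$ & $(u,u)$ & $3/2$ & $+1$\\
\bottomrule
\end{tabular}
\end{center}
Let $\mu_g=(g-\frac12)/m$, $\eta=L^{-3}$ and $\lambda=\eta^4$.

The columns are the elements $(c,t)\in[L]^2$. We call $c$ the \emph{cell} and $t$ the \emph{position}. For a mixed strategy $y$, write
\[
y_c=\sum_t y_{c,t},\qquad F_c=y_1+\dots+y_c,\qquad F_0=0 .
\]
A \emph{probe} $p$ of a cell $d=d(p)$ is either a triple $(d,t,t')$ with $t<t'$, or the null probe $(d,*)$. Define the following affine functions of $y$:
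\begin{align*}
\psi_{c,g}&=2\mu_gF_c-\mu_g^2, &
\pi_{g,d}&=\sum_{1\le e<d}(\mu_g-F_e),\\
\rho_{(d,t,t')}&=3y_{d,t}+6y_{d,t'}-4y_d, &
\rho_{(d,*)}&=0 .
\end{align*}

A row of the \emph{core game} is a tuple $i=(c,g,\sigma,p',p'')$ consisting of a cell, a node, a sign $\sigma\in\{+1,-1\}$ and two probes. We say that it \emph{visits} $c$. Its payoff is
\begin{equation}\label{eq:row}
a_i(y)=y_c+\eta\,\psi_{c,g}+\eta^2\big(\pi_{g',d(p')}+\pi_{g'',d(p'')}\big)+\eta^3\cdot
\begin{cases}
\rho_{p'}+\rho_{p''} & \text{if }\sigma=+1,\\
\tau_g\,y_c & \text{if }\sigma=-1.
\end{cases}
\end{equation}
Against this row, the column player receives
\begin{equation}\label{eq:col}
b_i(y)=\sum_t\,(-1+\eta\,\sigma s_g\,t)\,y_{c,t}.
\end{equation}
We have $|\psi|\le1$, $|\pi|\le L$ and $|\rho|\le4$. Hence the last two terms of \eqref{eq:row} total at most $3L\eta^2$ in absolute value, and
\begin{equation}\label{eq:top}
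|a_i(y)-y_c|\le2\eta .
\end{equation}
All core payoffs lie in $[-2,2]$.

Now let $T$ be a set of at least $q^{3/4}=17mL$ columns. Call a cell \emph{usable} if it contains at least two columns of $T$, and let $K$ be the number of usable cells. Since $|T|\le KL+L$, we have $16m\le K\le L$.

A \emph{pair} is a mixed strategy with weight $2/3$ on one column of $T$ and weight $1/3$ on another column of $T$ in the same cell. It is \emph{rising} if the heavier column has the larger position, and \emph{falling} otherwise. Direct substitution shows that, for a pair in cell $d$,
\begin{equation}\label{eq:probe}
\max_{p:\,d(p)=d}\rho_p=
\begin{cases}
1&\text{if the pair is rising},\\
0&\text{if the pair is falling}.
\end{cases}
\end{equation}
The \emph{pair game} is the core game with the pairs as the column player's pure strategies.

\subsubsection{Essential Lemmas for Proposition \ref{prop:columns}}

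Fix a $\lambda$-well-supported equilibrium of the pair game. Let $x_c$ be the probability that the row player visits cell $c$, and let $y$ be the induced distribution on columns. Cells that are not usable have $y_c=0$.

\begin{lemma}\label{lem:uniform}
Every usable cell $c$ has $x_c\ge1/(2L)$ and $|Ky_c-1|\le0.01$.
\end{lemma}

\begin{proof}
By \eqref{eq:top}, every visited cell satisfies
\begin{equation}\label{eq:visited}
y_c\ge\max_e y_e-5\eta\ge 1/L-5\eta>0 .
\end{equation}
So only usable cells are visited, and some cell $c^*$ has $x_{c^*}\ge1/K$ and $y_{c^*}>0$. By \eqref{eq:col}, a pair in cell $c$ earns within $\eta L$ of $-x_c$. A pair in $c^*$ is played, so every usable $c$ has
\[
x_c\ge x_{c^*}-2\eta L-\lambda\ge1/(2L).
\]
Thus \eqref{eq:visited} holds for all $K$ usable cells. Their probabilities sum to one, so $|y_c-1/K|\le5\eta$. Finally, $5\eta K\le5/L^2\le0.01$.
\end{proof}

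Say that a cell $c$ \emph{serves} the node $g$ if it is usable and $|F_c-\mu_g|\le1/(4m)$.

\begin{lemma}\label{lem:serve}
If $c$ serves $g$, then every played row that visits $c$ has node $g$.
\end{lemma}

\begin{proof}
We have $\psi_{c,h}=F_c^2-(F_c-\mu_h)^2$, and $|F_c-\mu_h|\ge3/(4m)$ for $h\ne g$. Hence $\psi_{c,g}-\psi_{c,h}\ge1/(2m^2)$. Replacing $h$ by $g$ in a row gains at least $\eta/(2m^2)-6L\eta^2>\lambda$.
\end{proof}

Let $\Pi_g=\max_d\pi_{g,d}$.

\begin{lemma}\label{lem:address}
The maximum $\Pi_g$ is attained at a cell that serves $g$. Every usable cell $d$ that does not serve $g$ has $\pi_{g,d}\le\Pi_g-1/(8m)$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:uniform} and $K\ge16m$ give $y_d\le1/(8m)$ for all $d$. Also,
\[
\pi_{g,d+1}-\pi_{g,d}=\mu_g-F_d .
\]
So the least $d$ with $F_d\ge\mu_g$ is a maximizer. It has $y_d>0$ and $0\le F_d-\mu_g<y_d$, so it serves $g$.

Let $d$ be usable and not serve $g$. If $F_d<\mu_g-1/(4m)$, then $d<L$ and $\pi_{g,d+1}>\pi_{g,d}+1/(4m)$. If $F_d>\mu_g+1/(4m)$, then $F_{d-1}>\mu_g+1/(8m)$. In that case $d>1$ and $\pi_{g,d-1}>\pi_{g,d}+1/(8m)$.
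\end{proof}

We can now read an assignment from the equilibrium. Consider the played rows that visit cells serving $g$. By the preceding lemmas there is at least one, and all of them have node $g$. Set $\xi_g=1$ if all of them have $\sigma s_g=+1$, set $\xi_g=0$ if all have $\sigma s_g=-1$, and set $\xi_g=\bot$ otherwise. The value that the row player sees at node $g$ is
\[
\nu_g=K\cdot\max_p\Big(\rho_p-\frac{\Pi_g-\pi_{g,d(p)}}{\eta}\Big).
\]

\begin{lemma}\label{lem:read}
We always have $\nu_g\ge0$. If $\xi_g=1$ then $\nu_g\ge0.99$, and if $\xi_g=0$ then $\nu_g=0$.
\end{lemma}

\begin{proof}
The null probe of a cell attaining $\Pi_g$ gives $\nu_g\ge0$.

Suppose that $\xi_g=1$ and that $c$ serves $g$. A pair in $c$ with heavy position $t$ and light position $t'$ earns
\[
x_c\Big(-1+\eta\,\frac{2t+t'}{3}\Big).
\]
The unique best pair in $c$ takes $t$ to be the largest available position and $t'$ the second largest. It beats the other pairs in $c$ by at least $\eta x_c/3>\lambda$. So it is the only pair played in $c$, and it is rising. By \eqref{eq:probe}, some probe of $c$ has $\rho_p=y_c$. Choosing $c$ to attain $\Pi_g$ gives $\nu_g\ge Ky_c\ge0.99$.

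Suppose that $\xi_g=0$. By the same argument, only a falling pair is played in each cell that serves $g$, so its probes have $\rho_p\le0$. Probes of unusable cells have $\rho_p=0$. For any other probe, \eqref{eq:probe} and Lemma \ref{lem:address} give
\[
\rho_p\le1<\frac1{8m\eta}\le\frac{\Pi_g-\pi_{g,d(p)}}{\eta}.
\]
Hence $\nu_g=0$.
\end{proof}

\begin{lemma}\label{lem:gates}
The assignment $\xi$ satisfies every gate.
\end{lemma}

\begin{proof}
Let $c$ serve $g$, and put $\Sigma=\nu_{g'}+\nu_{g''}$. Maximize \eqref{eq:row} over the two probes, with $c,g,\sigma$ fixed. The result is
\[
y_c+\eta\psi_{c,g}+\eta^2(\Pi_{g'}+\Pi_{g''})+\frac{\eta^3}{K}\cdot
\begin{cases}
\Sigma&\text{if }\sigma=+1,\\
\tau_gKy_c&\text{if }\sigma=-1.
\end{cases}
\]
Here $|\tau_gKy_c-\tau_g|\le0.015$, and $\eta^3/(5K)>\lambda$. So if $\Sigma\ge\tau_g+1/4$, every played row visiting $c$ has $\sigma=+1$. If $\Sigma\le\tau_g-1/4$, every such row has $\sigma=-1$. We combine this with Lemma \ref{lem:read}.

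Let $g$ be the output of a NOR gate, so $s_g=-1$. If both inputs are $0$, then $\Sigma=0$ and $\xi_g=1$. If some input is $1$, then $\Sigma\ge0.99$ and $\xi_g=0$.

The two outputs of a PURIFY gate with input $u$ have $s_g=+1$ and the same $\Sigma=2\nu_u$. If $\xi_u=0$, then $\Sigma=0$ and both outputs are $0$. If $\xi_u=1$, then $\Sigma\ge1.98$ and both are $1$. In every case, either $\Sigma\ge3/4$ and the first output is $1$, or $\Sigma\le5/4$ and the second is $0$.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:columns}}

\begin{proof}
It remains to make the column player use pairs, by payoffs that do not depend on $T$. Rescale the core payoffs to $a'_i=(a_i+2)/4$ and $b'_i=(b_i+2)/4$, which lie in $[0,1]$. Put
\[
\epsilon_1=\lambda^2/128,\qquad M=14L/\epsilon_1 .
\]
By Lemmas \ref{lem:ws} and \ref{lem:gates}, an $\epsilon_1$-Nash equilibrium of the rescaled pair game yields a solution.

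For $h=(c,t)$ let $\phi_h(y)=y_{c,t}-\frac23y_c$, and let $\phi_*=0$. A row of $\HH$ is a core row $i$ together with an index $h\in[L]^2\cup\{*\}$. The row and column players receive, respectively,
\[
a'_i(y)+\phi_h(y)\qquad\text{and}\qquad b'_i(y)-M\phi_h(y).
\]
There are at most $L^3$ probes, and so at most $2mL\cdot L^6(L^2+1)\le L^{10}=r$ rows. We duplicate a row until there are exactly $r$.

Take an $M^{-2}$-Nash equilibrium of $\HH[[r],T]$. Let $y$ be the column strategy and $x$ the marginal distribution of the core row. Write $a'_x,b'_x$ for averages over $x$, and let $f=\max_h\phi_h(y)\ge0$.

The row player can choose $i$ and $h$ separately. So $x$ is within $M^{-2}$ of optimal for $a'$, and the expectation of $\phi_h(y)$ is at least $f-M^{-2}$. Every pair $w$ has $\phi_h(w)\le0$ for all $h$. The column player's equilibrium condition therefore gives
\begin{equation}\label{eq:penalty}
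b'_x(y)\ge b'_x(w)+Mf-2/M\qquad\text{for every pair }w.
\end{equation}
In particular $f\le2/M$.

We round $y$ as follows. In each cell at most one entry $y_{c,t}$ exceeds $\frac23y_c$. If one does, lower it to twice the sum of the other entries of the cell. This removes mass $3\phi_{(c,t)}(y)\le3f$. Renormalize, and call the result $\hat y$. Its total variation distance from $y$ is at most $3Lf\le6L/M$.

The distribution $\hat y$ is supported on $T$ and satisfies $\hat y_{c,t}\le\frac23\hat y_c$. The vertices of the polytope $\{z:0\le z_t\le\frac23,\ \sum_tz_t=1\}$ have one entry $2/3$ and one entry $1/3$. So $\hat y$ is a mixture of pairs, which linear programming finds.

In the rescaled pair game, the regret of $x$ against this mixture is at most $M^{-2}+12L/M$. By \eqref{eq:penalty}, the regret of the mixture is at most $2/M+6L/M$. Both are at most $\epsilon_1$, as required.

The payoffs of $\HH$ lie in $[-M,2M]$. After rescaling them to $[0,1]$, we may take $\kappa=1/(3M^3)$.
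\end{proof}

\subsection{Hardness of Every Division and Theorem \ref{thm:main}}

Let $\HH=(A,B)$ and $\kappa$ be as in Proposition \ref{prop:columns}. Either player of the new game $\G$ may end up in the row role of $\HH$, so we call them player 1 (she) and player 2 (he). Their common strategy set has two parts:
\begin{itemize}
\item the \emph{grid} $[r]\times[r]$, whose $i$-th \emph{line} is $\{i\}\times[r]$;
\item the \emph{bulk}, consisting of $r^2$ copies of each column of $\HH$.
\end{itemize}
Thus $n=r^2(q+1)\ge q^{11}$, and
\[
n^{0.98}\ge q^{10.78}\ge r^2(q^{3/4}+1).
\]
So any set of at least $n^{0.98}$ strategies contains copies of at least $q^{3/4}$ different columns of $\HH$.

The grid point $(i,j)$ stands for row $i$ of $\HH$ when player 1 uses it, and for row $j$ when player 2 uses it. For a profile $(x,y)$, we use the following notation:
\begin{itemize}
\item $x[i]$ and $y[i]$ are the probabilities of line $i$, and $Y=\sum_iy[i]$;
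\item $\tilde x,\tilde y\in\mathbb R^r$ record the probability that each player puts on each row of $\HH$;
\item $\bar x,\bar y\in\mathbb R^q$ record the probability that each player puts on copies of each column of $\HH$.
\end{itemize}
With $W=12r/\kappa$, the payoffs are:
\begin{center}
\begin{tabular}{lcc}
\toprule
 & grid point $(i,j)$ & copy of column $e$\\
\midrule
player 1 & $2-4Y+Wy[i]+(A\bar y)_i$ & $(B^{T}\tilde y)_e$\\
player 2 & $2-Wx[i]+(A\bar x)_j$ & $(B^{T}\tilde x)_e$\\
\bottomrule
\end{tabular}
\end{center}
Every term involving $A$ or $B$ lies in $[0,1]$.

\subsubsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $\zeta=\kappa/4$. The payoffs above lie in $[-W,2W]$. Let $\G$ be their rescaling to $[0,1]$, and let $\epsilon=(\zeta/(3W))^2/8$. By Lemma \ref{lem:ws}, we may assume that we are given a profile $(x,y)$ that is $\zeta$-well-supported in the subgame on $S\times T$, with the unscaled payoffs.

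Both players hold bulk strategies, and these earn at least $0$. On line $i$, player 2 earns at most $3-Wx[i]$. So $y[i]>0$ implies $x[i]\le4/W$, and therefore
\begin{equation}\label{eq:contested}
\sum_{i:\,y[i]>0}x[i]\le\frac{4r}{W}=\frac{\kappa}{3}.
\end{equation}

\emph{Case 1: $S$ meets every line.} Suppose that $y[i]>6/W$ for some $i$. Then player 1 can earn more than $4$ on line $i$. She earns at most $3$ in the bulk and on the lines that player 2 does not use. So she plays only lines that he uses, which contradicts \eqref{eq:contested}. Hence $Y\le6r/W=\kappa/2$.

Every grid point now pays player 1 at least $2-2\kappa>1+\zeta$. So she avoids the bulk, and $\tilde x$ is a distribution on the rows of $\HH$. Let $y^*=\bar y/(1-Y)$, and let $T'$ be the set of columns of $\HH$ with a copy in $T$. Every column used by $y^*$ is within $\zeta$ of a best response to $\tilde x$ in $T'$.

Consider a line $i$ with $x[i]>0$ and $y[i]=0$. Player 1 can move to any line $i'$, and $Wy[i']\ge0$. So $(A\bar y)_i\ge(A\bar y)_{i'}-\zeta$ for all $i'$, and row $i$ is within $2\zeta$ of a best response to $y^*$. By \eqref{eq:contested}, the other rows have total probability at most $\kappa/3$. Thus $(\tilde x,y^*)$ is a $\kappa$-Nash equilibrium of $\HH[[r],T']$.

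\emph{Case 2: $S$ misses a line $i_0$.} Then $x[i_0]=0$. Since $S\cup T=[n]$, the whole line lies in $T$. On it, player 2 can earn
\[
2+\max_{j'}(A\bar x)_{j'} .
\]
So he avoids the bulk, $Y=1$, and $\tilde y$ is a distribution on the rows of $\HH$. A grid point $(i,j)$ pays him at most $2+(A\bar x)_j$. Hence every row $j$ used by $\tilde y$ has $(A\bar x)_j\ge\max_{j'}(A\bar x)_{j'}-\zeta$.

Since $Y=1$, player 1 earns at most $-1$ on lines with $y[i]=0$, so she does not use them. By \eqref{eq:contested}, she puts probability at least $1-\kappa/3$ on the bulk. Let $x^*$ be the normalization of $\bar x$, and let $S'$ be the set of columns of $\HH$ with a copy in $S$. Every column used by $x^*$ is within $\zeta$ of a best response to $\tilde y$ in $S'$. Thus $(\tilde y,x^*)$ is a $2\zeta$-Nash equilibrium of $\HH[[r],S']$.

We have $|S'|,|T'|\ge q^{3/4}$, so in both cases Proposition \ref{prop:columns} gives a solution.
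\end{proof}

\subsection{Fair Equilibria and Theorems \ref{thm:fair} and \ref{thm:ptas}}

From now on $\G=(A,B)$ is an arbitrary $n\times n$ game. The next lemma turns an equilibrium of a division into a constrained equilibrium, by blocking only the profitable deviations.

\begin{lemma}\label{lem:block}
Let $[n]=S\sqcup T$, and let $(x,y)$ be an $(\epsilon/2)$-Nash equilibrium of $\G[S,T]$. Put
\[
U=\{i\in[n]:(Ay)_i>x^{T}Ay+\epsilon/2\},\qquad
V=\{j\in[n]:(B^{T}x)_j>x^{T}By+\epsilon/2\}.
\]
Then $U\subseteq T$ and $V\subseteq S$. One can compute an $\epsilon$-constrained disjoint equilibrium with supports $S'=\Supp(x)\cup V$ and $T'=\Supp(y)\cup U$, in which every positive probability is at least $\epsilon/(6\max(|S'|,|T'|))$.
\end{lemma}

\begin{proof}
The two inclusions restate the equilibrium condition, and they show that $S'$ and $T'$ are disjoint. Let $x'$ follow $x$ with probability $1-\epsilon/6$ and be uniform on $S'$ otherwise. Define $y'$ from $y$ and $T'$ in the same way. For $i\notin T'$,
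\[
(Ay')_i\le(Ay)_i+\frac\epsilon6\le x^{T}Ay+\frac{2\epsilon}3\le x'^{T}Ay'+\epsilon .
\]
The argument for the column player is symmetric.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:fair}}

\begin{proof}
Take any partition with $|T|=k$, find an $(\epsilon/2)$-Nash equilibrium of $\G[S,T]$, and apply Lemma \ref{lem:block}. The supports lie in $S$ and $T$, so the result is $k$-fair. This proves membership in PPAD. For bounded $k$, Lemma \ref{lem:few} makes the procedure polynomial.

For hardness, let $(x,y)$ be a $k$-fair equilibrium of the game in Theorem \ref{thm:main}. The sets $[n]\setminus\Supp(y)$ and $[n]\setminus\Supp(x)$ cover $[n]$, and each has size at least $k$. So Theorem \ref{thm:main} applies whenever $k(n)\ge n^{0.98}$. The remaining Pure-Circuit instances have bounded size and are solved directly.
\end{proof}

\subsubsection{Essential Lemma for Theorem \ref{thm:ptas}}

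We look for a few columns that always include a good response.

\begin{lemma}\label{lem:net}
Fix $\epsilon,\beta\in(0,1)$. One can find in polynomial time a nonempty set $T$ of $O(\log n)$ columns such that, for every mixed strategy $x$, at most $\beta n$ columns $j$ satisfy
\[
(B^{T}x)_j>\max_{j'\in T}(B^{T}x)_{j'}+\epsilon .
\]
\end{lemma}

\begin{proof}
Let $\ell=\lceil2\epsilon^{-2}\ln(64/\beta)\rceil$. For each $\ell$-uniform row strategy $z$, let $H_z$ consist of the $\lceil\beta n/2\rceil$ best columns against $z$, with ties broken arbitrarily. There are at most $n^\ell$ such sets. Give each of them weight $1$.

Repeat the following step $t=\lceil8\ell\beta^{-1}\ln n\rceil$ times. Choose a column such that the sets containing it carry at least a $\beta/2$ fraction of the total weight, and halve the weights of those sets. Such a column exists by averaging. Let $T$ be the set of chosen columns. The final total weight is at most $n^\ell e^{-\beta t/4}\le e^{-\beta t/8}$. So every $H_z$ contains more than $\beta t/8$ of the $t$ choices, counted with multiplicity.

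Given $x$, let $z$ be the average of $\ell$ independent samples from $x$. Call a column \emph{accurate} if its payoffs against $x$ and $z$ differ by at most $\epsilon/2$. By Hoeffding's inequality, each column is inaccurate with probability at most $\beta/32$. By Markov's inequality, some outcome $z$ has at most $\beta n/8$ inaccurate columns and at most $\beta t/8$ inaccurate choices.

For this $z$, there is an accurate $j^*\in T\cap H_z$. Every accurate $j\notin H_z$ has $(B^{T}x)_j\le(B^{T}x)_{j^*}+\epsilon$. So at most $|H_z|-1+\beta n/8\le\beta n$ columns satisfy the inequality in the statement.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:ptas}}

\begin{proof}
Obtain $T$ from Lemma \ref{lem:net} with parameters $\epsilon/4$ and $\beta/2$, and let $S=[n]\setminus T$. Since $|T|=O(\log n)$, Lemma \ref{lem:few} finds in polynomial time an $(\epsilon/4)$-Nash equilibrium $(x,y)$ of $\G[S,T]$ with $|\Supp(x)|=O(\log n)$.

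Apply Lemma \ref{lem:block}. Each column in $V$ beats every column of $T$ by more than $\epsilon/4$, so $|V|\le\beta n/2$. The two supports have sizes at most $\beta n/2+O(\log n)$ and $|T|$. For large $n$, both are at most $\beta n$.

With $\beta=1/2$, the result is $k$-fair for all $k\le n/2$. For bounded $n$, use the procedure in the proof of Theorem \ref{thm:fair}.
\end{proof}

\subsection{Existence of Small Supports and Theorem \ref{thm:exist}}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Let $\ell=\lceil48\epsilon^{-2}\ln n\rceil$ and $h=\lceil\ell\log_2n\rceil+2$. If $h>n$, take any partition into two nonempty parts.

Otherwise, for each $\ell$-uniform strategy $z$, let $P_z$ be a set of $h$ best rows against $z$, and let $Q_z$ be a set of $h$ best columns against $z$. Put each strategy in $S$ or $T$ independently and uniformly at random. The expected number of sets $P_z$ missed by $S$, plus the expected number of sets $Q_z$ missed by $T$, is at most $2n^\ell2^{-h}<1$. The method of conditional expectations therefore finds, in time $n^{O(\ell)}$, a partition in which $S$ meets every $P_z$ and $T$ meets every $Q_z$.

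By Lemma \ref{lem:lmm}, $\G[S,T]$ has an $(\epsilon/2)$-Nash equilibrium $(x,y)$ in $\ell$-uniform strategies. We find one by enumeration and apply Lemma \ref{lem:block}. The set $U$ consists of all rows whose payoff against $y$ exceeds a threshold. If $|U|\ge h$, then $P_y\subseteq U\subseteq T$, which is impossible. So $|U|<h$, and likewise $|V|<h$. Both supports have size less than $\ell+h=O(\epsilon^{-2}\log^2n)$, which proves (a).

Every positive probability is at least $\epsilon/(6(\ell+h))$. This proves (b) when $c_0$ is small enough.

For (c), take this equilibrium for error $\epsilon/2$, and call it $(x,y)$. When $c_0$ is small enough, $1-\delta$ is less than $\epsilon/2$ and less than every positive probability. We have $\|x-y\|_1=2\ge2\delta$. An allowed deviation $x'$ satisfies
\[
\sum_i\min(x'_i,y_i)=1-\tfrac12\|x'-y\|_1\le1-\delta .
\]
For $i\in\Supp(y)$ we have $y_i>1-\delta$, so the minimum must be $x'_i$. Hence $x'$ puts probability at most $\epsilon/2$ on $\Supp(y)$. Every other row gains at most $\epsilon/2$, so $x'$ gains at most $\epsilon$. The column player is symmetric.
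\end{proof}

\begin{remark}
For fixed $\epsilon<1/2$, supports of size $\Omega(\log n)$ are necessary. There are $N\times N$ games in which every $\epsilon$-Nash equilibrium has a support of size $\Omega(\log N)$ \cite{FNS}. Make $N$ copies of each strategy. Supports of size less than $N$ cannot block all copies of any strategy, so a constrained equilibrium with such supports projects to an $\epsilon$-Nash equilibrium of the original game.
\end{remark}

\subsection{Independent Deletions and Theorem \ref{thm:delete}}

\begin{proof}[Proof of Theorem \ref{thm:delete}(a)]
Call an entry $(i,j)$ good for the row player if at least $\lceil n/2\rceil$ rows, counting $i$, earn at most $A_{ij}$ against $j$. More than half of the entries in each column are good for her. Symmetrically, more than half of the entries in each row are good for the column player. So some entry $(i,j)$ is good for both. Keep the rows that earn at most $A_{ij}$ against $j$, and the columns that earn at most $B_{ij}$ against $i$.
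\end{proof}

For part (b), matching pennies no longer spreads the players out, since one player can hide where the other's strategies were deleted. We replace it by a zero-sum game on the alternating moment curve. Let $m\ge3$ and $h\ge0$ be integers with $d=m-2h-1\ge1$, and put
\[
\gamma_v=(-1)^v(1,v,\dots,v^{d-1})\in\mathbb Z^d\quad(v\in[m]),\qquad D=m^{5m^2}.
\]

\begin{lemma}\label{lem:moment}
\leavevmode
\begin{enumerate}[(i)]
\item If $Z\subseteq[m]$ omits at most $h$ elements, then $\max_{v\in Z}\langle\gamma_v,w\rangle\ge\|w\|_\infty/D$ for all $w\in\mathbb R^d$.
\item If $p$ is a distribution on $[m]$ with $\|\sum_vp_v\gamma_v\|_\infty\le1/D$, then all but at most $2h$ of its entries exceed $1/D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Any $d$ of the vectors $\gamma_v$ form a Vandermonde matrix, up to signs. It is an invertible integer matrix with entries at most $m^m$ in absolute value. By Cramer's rule, the entries of its inverse are at most $m^{2m^2}$ in absolute value.

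(i) Each deletion shortens the longest subsequence of alternating parity by at most two. So $Z$ contains $v_0<\dots<v_d$ of alternating parity. The $d$-th divided difference of a polynomial of degree less than $d$ vanishes, which gives
\[
\sum_{k=0}^d\omega_k\gamma_{v_k}=0,\qquad \omega_k=\prod_{l\ne k}|v_k-v_l|^{-1}\in[m^{-m},1].
\]
Let $z=\max_k\langle\gamma_{v_k},w\rangle$. The identity shows that $z\ge0$ and that $|\langle\gamma_{v_k},w\rangle|\le m^{m+1}z$ for all $k$. Inverting $d$ of these inner products gives $\|w\|_\infty\le m^{2m^2+m+2}z\le Dz$.

(ii) Otherwise some set $I$ of size $d$ contains every $v$ with $p_v>1/D$. Then $\|\sum_{v\in I}p_v\gamma_v\|_\infty\le m^{m+2}/D$. Inverting gives $p_v\le m^{2m^2+m+3}/D<1/m$ for $v\in I$. The other entries are also less than $1/m$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:delete}(b)]
Membership in PPAD follows by taking $S=T=[n]$. For hardness, take a Pure-Circuit instance with $m$ nodes as in the conjecture. Let $\alpha=\delta_0/48$ and $h=\lfloor2\alpha m\rfloor$.

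Each player has the $n=2m$ strategies $(v,b)\in[m]\times\{0,1\}$, and so loses at most $h$ of them. Write $x_v=x_{v,0}+x_{v,1}$, and similarly for $y$. If the row player picks node $v$ and the column player picks node $u$, he pays her $8D^2\langle\gamma_v,\gamma_u\rangle$. In addition, strategies with $b=1$ receive a bonus. The column player's bonus for $(g,1)$ is $x_{g,1}-x_{g,0}$. The row player's bonus for $(g,1)$ is
\[
\begin{cases}
\frac1{2D}-y_{u,1}-y_{v,1}&\text{if $g$ is the output of NOR with inputs $u,v$},\\[2pt]
y_{u,1}-\frac13y_u&\text{if $g$ is the first output of PURIFY with input $u$},\\[2pt]
y_{u,1}-\frac23y_u&\text{if $g$ is the second output of PURIFY with input $u$}.
\end{cases}
\]
The payoffs have polynomial bit length, and rescaling them to $[0,1]$ does not change the exact equilibria.

Let $(x,y)$ be an exact equilibrium of an allowed subgame. Put $\Gamma_x=\sum_vx_v\gamma_v$ and $\Gamma_y=\sum_vy_v\gamma_v$. Bonuses are at most $2$ in absolute value. By Lemma \ref{lem:moment}(i), the row player earns at least $8D\|\Gamma_y\|_\infty-2$, and the column player earns at least $8D\|\Gamma_x\|_\infty-2$. Their payoffs sum to at most $4$. So both norms are at most $1/D$.

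Call a node $v$ \emph{sound} if both players keep both of its strategies and $x_v,y_v>1/D$. By Lemma \ref{lem:moment}(ii), at most $6h$ nodes are unsound. Set $\xi_v=b$ if $y_{v,b}=y_v>0$, and set $\xi_v=\bot$ if there is no such $b$.

Let $g$ be sound. If the row player's bonus for $(g,1)$ is positive, then $x_{g,1}=x_g>0$. The column player's bonus is then positive too, so $\xi_g=1$. In the same way, a negative bonus gives $\xi_g=0$.

Now consider a gate whose three nodes are sound. For NOR, the bonus is positive if both inputs are $0$, and negative if some input is $1$. For PURIFY, both bonuses are negative on input $0$ and positive on input $1$, and they are never both zero. So the gate is satisfied.

Each node lies in at most two gates, so at most $12h\le24\alpha m$ gates fail. There are at least $m/2$ gates, so the failing fraction is at most $48\alpha=\delta_0$.
\end{proof}

\section{Conclusion and Open Problems}

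The amount of blocking that a constrained disjoint equilibrium needs depends on what is asked of it. At constant error, polylogarithmic supports suffice for existence, and supports of size $\beta n$ suffice for a polynomial-time algorithm. At inverse-polynomial error, the problem is PPAD-hard even if a player may block all but $n^{0.98}$ strategies.

Three gaps remain. First, we have not optimized the exponent $0.98$, and we do not know whether every positive exponent works. By Lemma \ref{lem:few}, the case $k=n^{o(1)}$ can be solved in time $2^{n^{o(1)}}$ when the error is inverse-polynomial in $n$. Second, the support size needed for existence at small constant error lies between $\Omega(\log n)$ and $O(\log^2n)$. Third, Theorem \ref{thm:delete} does not locate the fraction of independent deletions at which Nash equilibrium becomes easy. Is there a polynomial-time algorithm for some $\alpha<1/2$?

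\begin{thebibliography}{99}

\bibitem{Ahunbay} M.~\c{S}. Ahunbay, P.~W. Goldberg, E.~Lock, P.~Mertikopoulos, B.~S.~R. Pradelski and B.~Tarbush. Avoiding the worst: the computational complexity of not worst-responding. arXiv:2602.10966, 2026.

\bibitem{ALSV} N.~Alon, T.~Lee, A.~Shraibman and S.~Vempala. The approximate rank of a matrix and its algorithmic applications. In \emph{STOC}, 2013.

\bibitem{Althofer} I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra Appl.}, 199, 1994.

\bibitem{BPR} Y.~Babichenko, C.~Papadimitriou and A.~Rubinstein. Can almost everybody be almost happy? In \emph{ITCS}, 2016.

\bibitem{Brier} G.~W. Brier. Verification of forecasts expressed in terms of probability. \emph{Monthly Weather Review}, 78, 1950.

\bibitem{CDT} X.~Chen, X.~Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. \emph{J. ACM}, 56(3), 2009.

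\bibitem{CS} V.~Conitzer and T.~Sandholm. New complexity results about Nash equilibria. \emph{Games Econ. Behav.}, 63(2), 2008.

\bibitem{DGP} C.~Daskalakis, P.~W. Goldberg and C.~H. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM J. Comput.}, 39(1), 2009.

\bibitem{DGHS} C.~Daskalakis, N.~Golowich, N.~Haghtalab and A.~Shetty. Smooth Nash equilibria: algorithms and complexity. In \emph{ITCS}, 2024. arXiv:2309.12226.

\bibitem{Debreu} G.~Debreu. A social equilibrium existence theorem. \emph{Proc. Natl. Acad. Sci. USA}, 38(10), 1952.

\bibitem{Pure} A.~Deligkas, J.~Fearnley, A.~Hollender and T.~Melissourgos. Pure-Circuit: strong inapproximability for PPAD. In \emph{FOCS}, 2022. arXiv:2209.15149.

\bibitem{Fisher} A.~Deligkas, J.~Fearnley, A.~Hollender and T.~Melissourgos. Fisher markets with approximately optimal bundles and the need for a PCP theorem for PPAD. arXiv:2604.27276, 2026.

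\bibitem{ES} P.~Erd\H{o}s and J.~L. Selfridge. On a combinatorial game. \emph{J. Combin. Theory Ser. A}, 14, 1973.

\bibitem{FNS} T.~Feder, H.~Nazerzadeh and A.~Saberi. Approximating Nash equilibria using small-support strategies. In \emph{EC}, 2007.

\bibitem{GZ} I.~Gilboa and E.~Zemel. Nash and correlated equilibria: some complexity considerations. \emph{Games Econ. Behav.}, 1(1), 1989.

\bibitem{KS} B.~M. Kapron and K.~Samieefar. The computational complexity of equilibria with strategic constraints. arXiv:2305.04918, 2023.

\bibitem{KB} R.~Koenker and G.~Bassett. Regression quantiles. \emph{Econometrica}, 46(1), 1978.

\bibitem{LMM} R.~J. Lipton, E.~Markakis and A.~Mehta. Playing large games using simple strategies. In \emph{EC}, 2003.

\bibitem{Nash} J.~Nash. Non-cooperative games. \emph{Ann. of Math.}, 54(2), 1951.

\bibitem{OpenAI} OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, \url{github.com/openai/math}, 2026.

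\bibitem{Rosen} J.~B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica}, 33(3), 1965.

\bibitem{Rubinstein} A.~Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In \emph{FOCS}, 2016.

\end{thebibliography}

\appendix
\section{Technical Lemmas}\label{app}

\subsection{Proof of Lemma \ref{lem:ws}}

Remove from each support the strategies that earn more than $\epsilon/2$ below a best response. They carry probability at most $\epsilon/4$. After renormalizing, each mixed strategy has moved by at most $\epsilon/4$ in total variation. So the payoff of each pure strategy has changed by at most $\epsilon/4$, and every remaining strategy is within $\epsilon$ of a best response. \qed

\subsection{Proof of Lemma \ref{lem:few}}

Let $N=\lceil2t/\epsilon\rceil$. There are at most $\binom{N+t}{t}\le(12/\epsilon)^t$ column strategies that are $N$-uniform. For each such $y$, the row strategies $x$ that make $(x,y)$ an $\epsilon$-Nash equilibrium are the solutions of a linear system. Apart from nonnegativity, this system has $t+2$ constraints. So if it is feasible, we can find a vertex with at most $t+2$ positive entries.

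At least one of these systems is feasible. Take an exact equilibrium $(x^*,y^*)$, and round $y^*$ to an $N$-uniform $y$ at total variation distance at most $t/N\le\epsilon/2$. Then $(x^*,y)$ is an $\epsilon$-Nash equilibrium. \qed

\end{document}
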